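# The Gap to Sum Capacity of Time-Shifted Codes for Deterministic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic broadcast channels with $K$ receivers are studied when each receiver decodes blocks of $n$ symbols separately. The block boundaries are shifted by fixed fractions of $n$, not all equal, and the encoder may look ahead over a frame of many blocks. The target rates lie in the interior of the sum-rate face. Under an active input cost constraint, the smallest gap to capacity is $(1+o(1))\pi^2\sigma^2/(2B^2n^2)$, whereas every synchronous code loses at least $(1-o(1))(\ln n)/(2n)$. Here $\sigma^2$ is the input varentropy and $B$ is an explicit distance of the shifts from synchronism. Without a cost constraint, zero-error codes have an exponentially small gap. For two receivers, the shift used in alternating Gelfand-Pinsker coding maximizes $B$.

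## I. Introduction

A code for a broadcast channel (BC) must fit the code words of several receivers into one input string. Marton coding does this by searching the receivers' bins jointly, and it achieves the capacity of deterministic BCs [1], [2]. Runge and Kramer [3] replace the joint search by time-shifted alternating (TSA) Gelfand-Pinsker encoding. They stagger the blocks of two receivers, as was done for multiple access in [4], and encode each block against its predecessor. Their polar codes come closer to the capacity of the Blackwell channel than time-shared polar codes.

The shift in [3] serves to reach rates that synchronous Marton coding also reaches. We ask whether a shift has value of its own. If every receiver still decodes $n$ symbols at a time, how small can the gap to capacity be, and which shifts are best?

Several earlier results bear on this question. The authors of [5] show that shifts can improve multiple-access error exponents, with a decoder that observes several blocks. For synchronous BC codes, the paper [6] sharpens mutual covering by applying concentration to weighted sums, and the paper [7] optimizes short codes for deterministic BCs by integer programming. Fixed-length shaping is known to lose about $\frac12\ln n$ nats per block [8], [9]. For a single stream, the paper [10] shapes by searching a trellis, the paper [11] confines the accumulated cost to a band, and the paper [12] uses overlapping windows to reduce the overhead of perfect hashing.

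This paper answers the question for deterministic BCs with any number of receivers, at interior points of the sum-rate face. Under an active cost constraint, and for shifts that are not all equal, the optimal gap is

$$
(1+o(1))\,\frac{\pi^2\sigma^2}{2B^2n^2}\quad\text{nats per channel use.} \tag{1}
$$

This holds for zero error and for every fixed frame error probability below one. The constant $B$ is the round-trip distance between the shift vector and the integer lattice, measured by the support function of the sum-rate face. Time-shifted codes therefore outperform all synchronous codes of the same large block length, including Marton codes. Without a cost constraint, their gap decays exponentially.

The form of (1) is that of the Brunet-Derrida correction for branching systems [13], and we borrow from that subject the idea of counting paths confined to a strip; see [14]. What is new is the width $Bn$ that separate receivers can sustain, a zero-error construction, and a converse for all codes. Our comparisons are at equal *decoder* block length. The encoder looks ahead over many blocks, so we claim no gain in total delay or encoding complexity.

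Section II defines the codes and the constant $B$. Sections III and IV prove the upper and lower bounds, and Section V treats two receivers and the Blackwell channel.

## II. Preliminaries

### A. Notation

Logarithms are natural unless bits are specified. We write $[K]=\{1,\dots,K\}$, $Y_A=(Y_k)_{k\in A}$, and $R(A)=\sum_{k\in A}R_k$. Entropy, mutual information, and divergence are $\mathbb H$, $\mathbb I$, and $\mathbb D$. Asymptotic statements refer to $n\to\infty$ and are uniform in the number of blocks. We use the Donsker-Varadhan inequality

$$
\mathbb D(Q\|P)\ge \mathbb E_Q[F]-\ln\mathbb E_P[e^F]. \tag{2}
$$

### B. Deterministic BCs

A deterministic BC has a finite input alphabet $\mathcal X$ and outputs $Y_k=y_k(X)$, $k\in[K]$, where $K\ge2$. Among inputs with identical outputs we keep a cheapest one, so that $Y_{[K]}$ determines $X$.

Fix a positive distribution $P$ on $\mathcal X$ and define

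$$
\imath(x)=-\ln P(x),\qquad C=\mathbb H(X),\qquad \sigma^2=\operatorname{Var}\imath(X),\qquad S_t=\sum_{j\le t}\big(\imath(x_j)-C\big).
$$

Every transmitted string $x^N$ must satisfy

$$
S_N\le0. \tag{3}
$$

An active cost constraint with a budget above the minimum cost has this form. Indeed, its entropy-maximizing input has $\imath$ equal to an increasing affine function of the cost, and then $\sigma>0$. The unconstrained channel corresponds to uniform $P$, for which $\sigma=0$ and (3) always holds.

In both cases $C$ is the sum capacity, and Marton's region for $P$ has the sum-rate face

$$
\mathcal F=\{R':\ R'([K])=C,\ \ R'(A)\le\mathbb H(Y_A)\text{ for all }A\subseteq[K]\}.
$$

Throughout, we fix an *interior* point $R\in\mathcal F$. By this we mean that the slack

$$
g(A)=\mathbb H(Y_A)-R(A)
$$

is positive for all nonempty $A\ne[K]$. Let $g_{\min}$ be the least of these values. Note that $g(\emptyset)=g([K])=0$ and that every $R_k$ is positive.

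### C. Time-Shifted Codes

Fix $\alpha\in[0,1)^K$ with $\min_k\alpha_k=0$, and put $s_k=\lfloor\alpha_kn\rfloor$. A frame has $L$ blocks per receiver and length $N=Ln+\max_ks_k$. Block $j$ of receiver $k$ occupies the positions in $(s_k+(j-1)n,\ s_k+jn]$ and carries a message from $[M_k]$. The case $\alpha=0$ is called *synchronous*.

The encoder maps the $KL$ messages to a string satisfying (3). Each block has its own decoder, which sees only the $n$ outputs of its receiver in that block. Messages are independent and uniform, and a frame error occurs if any of them is decoded incorrectly.

A code *achieves the gap* $\delta$ if

$$
\frac{L\ln M_k}{N}\ge R_k-\frac\delta K\qquad\text{for all }k.
$$

Thus the symbols spent on starting and ending a frame are counted. Let $\Delta_\epsilon(n)$ be the infimum of the gaps achieved with any $L$ and with frame error probability at most $\epsilon$.

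### D. The Distance from Synchronism

Define

$$
h(\tau)=\max_{R'\in\mathcal F}\langle\tau,R'-R\rangle,\qquad d(\alpha)=\min_{z\in\mathbb Z^K}h(\alpha+z),\qquad B=d(\alpha)+d(-\alpha). \tag{4}
$$

Adding a constant to all entries of $\tau$ does not change $h$. Since entropy is submodular, Edmonds' greedy theorem [15] gives

$$
h(\tau)=\int_0^\infty g(\{k:\tau_k>t\})\,dt\qquad\text{for }\tau\ge0. \tag{5}
$$

In particular, $h(\tau)\ge g_{\min}(\max_k\tau_k-\min_k\tau_k)$. Hence the minimum in (4) is attained, and $B>0$ for $\alpha\ne0$. Both $h$ and $d$ are Lipschitz.

The block boundaries of all receivers cut the frame into at most $2KL$ *segments*. For large $n$, their lengths $\ell_i$ lie between $\beta n$ and $n$, where $\beta>0$ depends only on $\alpha$.

Consider a set $J$ of blocks. Let $A_i$ be the set of receivers having a block in $J$ that covers segment $i$. The segment is *empty* if $A_i=\emptyset$, *full* if $A_i=[K]$, and *partial* otherwise. Let $Y_J$ collect the outputs seen by the decoders in $J$. With $k(w)$ the receiver of block $w$, define

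$$
r(J)=\sum_{w\in J}\ln M_{k(w)},\qquad G(J)=\sum_i\ell_i\,g(A_i).
$$

Let $\xi_i(A)$ be the sum of $-\ln P_{Y_A}(y_A(x_t))-\mathbb H(Y_A)$ over the positions $t$ of segment $i$. The self-information of $Y_J$ under $P^N$ is then

$$
\imath_J(x^N)=n\sum_{w\in J}R_{k(w)}+G(J)+\sum_i\xi_i(A_i). \tag{6}
$$

Call segment $i$ *$\eta$-typical* if $|\xi_i(A)|\le\eta n$ for all $A$. By Hoeffding's inequality, a segment is atypical with $P^N$-probability at most $e^{-2c_\eta n}$, for some $c_\eta>0$ and all large $n$.

The next lemma identifies $Bn$ as the least slack of a set of blocks that sees the whole input somewhere.

**Lemma 1.** *Let $\alpha\ne0$.*

*(a) If $J$ has a full segment, then $G(J)\ge Bn-O(1)$, uniformly in $J$.*

*(b) There is a constant integer $\Lambda$ such that, for all integers $\Lambda\le a\le b\le N/n-\Lambda$, some set $J_{a,b}$ has $G(J_{a,b})=Bn+O(1)$, is full on $(an,bn]$, and is empty outside $((a-\Lambda)n,(b+\Lambda)n]$.*

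*Proof.* Measure time in units of $n$, and write $A_t$ for the set $A_i$ at time $t$.

(a) Let $t_0$ lie in a full segment. Let $\tau_k$ be the total time after $t_0$ during which $k\in A_t$. This time consists of the rest of the current block and some whole blocks, so $\tau_k\equiv s_k/n-t_0\pmod 1$. Every $R'\in\mathcal F$ satisfies $g(A)\ge R'(A)-R(A)$. Integrating and maximizing over $R'$ gives

$$
\int_{t_0}^\infty g(A_t)\,dt\ge h(\tau)\ge d(s/n).
$$

Likewise, the times before $t_0$ contribute at least $d(-s/n)$. The claim follows because $d$ is Lipschitz.

(b) Choose $\tau\in\alpha+\mathbb Z^K$ and $\tau'\in-\alpha+\mathbb Z^K$ attaining $d(\alpha)$ and $d(-\alpha)$. After adding integer constants, all entries lie in $[2,\Lambda-2]$ for some $\Lambda$. Now replace $\alpha$ by $s/n$, which moves each entry by less than $1/n$. Let $J_{a,b}$ contain, for each $k$, the blocks that tile $(a-\tau'_k,\ b+\tau_k]$. These blocks lie in the frame, and (5) gives $G(J_{a,b})=n(h(\tau')+h(\tau))=Bn+O(1)$. ∎

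## III. Time-Shifted Coding with Random Bins

### A. Covering a Frame

**Lemma 2.** *Let $Q$ be a distribution on strings satisfying (3). Let $Y_J$ and $Y'_J$ come from two independent strings drawn from $Q$, and put*

$$
\kappa=\sum_{J\ne\emptyset}e^{r(J)}\Pr(Y_J=Y'_J),\qquad \rho=L\sum_k\ln M_k.
$$

*If $\kappa\rho<1$, then a zero-error code with these message sizes exists.*

*Proof.* *Code Construction:* For every block $w$, assign each possible output string a uniform label in $[M_{k(w)}]$. All labels are independent.

*Encoding and Decoding:* The encoder looks for a string in the support of $Q$ whose $KL$ output blocks are labeled with the given messages. Each decoder returns the label of its observation.

*Analysis:* We use the weighted Janson inequality [16], [17, Remark 3]. Suppose each event $E_i$ states that a given subset of some independent bits all equal one. If $Z=\sum_ic_i\mathbb 1(E_i)$ with $c_i>0$, then

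$$
\Pr(Z=0)\le\exp\left(-\frac{(\mathbb EZ)^2}{\sum c_ic_j\Pr(E_i\cap E_j)}\right),
$$

where the sum is over ordered pairs with intersecting subsets, including $i=j$.

Fix the messages. Let $E_x$ be the event that the string $x$ has the required labels, and give it weight $e^\rho Q(x)$. Then $\mathbb EZ=1$. If the outputs of $x$ and $x'$ agree on exactly the blocks in $J$, then $\Pr(E_x\cap E_{x'})=e^{r(J)-2\rho}$. The denominator is therefore at most $\kappa$. There are $e^\rho$ message tuples, so the encoder fails on some tuple with probability at most $e^{\rho-1/\kappa}<1$. ∎

### B. Probabilistic Shaping in a Strip

**Lemma 3.** *Let $W$ be a fixed positive multiple of $n$, and fix $\zeta>0$ and $0<\eta\le W/n$. Put*

$$
\lambda=(1+\zeta)\frac{\pi^2\sigma^2}{2W^2}\ \text{ if }\sigma>0,\qquad \lambda=e^{-c_\eta n}\ \text{ if }\sigma=0.
$$

*For large $n$ and every $L$, there is a distribution $Q$ on $\mathcal X^N$ with these properties.*

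*(a) On its support, all segments are $\eta$-typical and $-W\le S_t\le0$ at all segment boundaries.*

*(b) Given all earlier segments, the law of any consecutive segments of total length $\ell$ is pointwise at most $ne^{\lambda\ell}P^\ell$.*

*Proof.* If $\sigma=0$, then $S_t=0$ for all $t$. Draw the segments independently, each conditioned on being typical.

Let $\sigma>0$. Put $\psi(y)=\sin(-\pi y/W)$, and let $\varphi$ equal $\psi$ on $[-W,0]$ and zero elsewhere. Write $\xi=\xi_i([K])$ for the increment of $S$ over segment $i$. If $S$ equals $y$ at the start of this segment, draw its symbols $x$ with probability

$$
\frac{P^{\ell_i}(x)\,\mathbb 1(x\text{ typical})\,\varphi(y+\xi(x))}{\Psi_i(y)},
$$

where $\Psi_i(y)$ normalizes. We claim that

$$
\Psi_i(y)\ge\max\{e^{-\lambda\ell_i}\varphi(y),\ 1/n\}\qquad\text{for }y\in[-W,0]. \tag{7}
$$

Typical increments have $|\xi|\le W$, and $\varphi\ge\psi$ on $[-2W,W]$. Expanding the characteristic function of $\xi$ at $\pi/W$ gives, uniformly in $y$,

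$$
\Psi_i(y)\ge\mathbb E[\psi(y+\xi)]-e^{-2c_\eta n}=e^{-\pi^2\sigma^2\ell_i/(2W^2)}\varphi(y)+O(n^{-2}).
$$

If $\varphi(y)\ge n^{-3/4}$, the relative error is $O(n^{-5/4})$. The factor $1+\zeta$ in $\lambda$ leaves a margin of order $1/n$, so (7) holds.

If $\varphi(y)<n^{-3/4}$, then $y$ is within $O(n^{1/4})$ of an endpoint. By the central limit theorem, with probability bounded away from zero the segment is typical and moves $S$ inward by between $\sqrt n$ and $2\sqrt n$. Hence $\Psi_i(y)=\Omega(n^{-1/2})$, and (7) holds again.

Thus $Q$ is well defined and satisfies (a). For (b), multiply the transition probabilities. By (7), the first denominator is at least $1/n$, and each later denominator is at least $e^{-\lambda\ell_i}$ times the preceding factor $\varphi$. The last factor $\varphi$ is at most one. ∎

### C. Achievable Gaps

**Theorem 1.** *Consider a deterministic BC, an interior point $R\in\mathcal F$, and shifts $\alpha\ne0$. If $\sigma>0$, then*

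$$
\limsup_{n\to\infty}n^2\Delta_0(n)\le\frac{\pi^2\sigma^2}{2B^2},
$$

*and frames with $L=n^3$ suffice. If $\sigma=0$, then $\Delta_0(n)\le e^{-\Omega(n)}$, using exponentially long frames.*

*Proof.* Fix $0<\zeta<1$ and set

$$
W=(1-\zeta)^2Bn,\qquad \gamma=\beta g_{\min},\qquad \eta=\min\{\zeta\gamma/4,\ W/n\}.
$$

Take $Q$ and $\lambda$ from Lemma 3, and let $M_k=\lfloor e^{n(R_k-\lambda/K)}\rfloor$. We bound $\kappa$.

Fix $J\ne\emptyset$ and a string $x^N$ in the support of $Q$. A *run* is a maximal sequence of consecutive nonempty segments. Each block of $J$ lies in one run, so a run is itself a set $J'$ of blocks. Since $\alpha\ne0$, no boundary is shared by all receivers. Thus an empty segment is never adjacent to a full one, and each run begins with a partial segment.

Apply Lemma 3(b) to the runs in order. This bounds $e^{r(J)}Q(Y_J=y_J(x^N))$ by a product with one factor per run. By (6), a run $J'$ with $p\ge1$ partial segments contributes at most

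$$
n\exp\Big(p-G(J')-\sum_{i\text{ in the run}}\xi_i(A_i)\Big). \tag{8}
$$

Here the rate reduction cancels $e^{\lambda\ell_i}$ on each full segment, and we used $\lambda\ell_i\le1$ on each partial segment.

We always have $G(J')\ge\gamma pn$. If the run has no full segment, typicality gives

$$
G(J')+\sum_i\xi_i(A_i)\ge(\gamma-\eta)pn\ge2\eta pn.
$$

If it has a full segment, Lemma 1(a) gives $W\le(1-\zeta)G(J')$ for large $n$. The sum $\sum_i\xi_i([K])$ over the run is an increment of $S$, so it is at least $-W$. Replacing $[K]$ by $A_i$ changes only $p$ terms, each by at most $2\eta n$. Hence

$$
G(J')+\sum_i\xi_i(A_i)\ge\zeta G(J')-2\eta pn\ge2\eta pn.
$$

In both cases (8) is at most $e^{-\eta pn}$ for large $n$. Averaging over $x^N$, a set $J$ with $p$ partial segments in total contributes at most $e^{-\eta pn}$ to $\kappa$.

To specify such a $J$, it suffices to give three items for each partial segment: its position, its set $A_i$, and whether the stretch after it is full or empty. There are thus at most $(2^{K+2}KL)^p$ such sets. For $L\le e^{\eta n/3}$ we obtain

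$$
\kappa\le\sum_{p\ge1}\big(2^{K+2}KLe^{-\eta n}\big)^p=O(Le^{-\eta n}).
$$

Since $\rho\le LnC$, we have $\kappa\rho\to0$, and Lemma 2 provides a zero-error code. It achieves the gap $\lambda+O(1/L)+e^{-\Omega(n)}$, where the last term accounts for rounding $M_k$.

If $\sigma>0$, choose $L=n^3$ and let $\zeta\to0$ after $n\to\infty$. If $\sigma=0$, choose $L=\lfloor e^{\eta n/3}\rfloor$. ∎

The overlaps act as a buffer of $Bn$ nats. A stretch of cheap symbols may carry less self-information than its messages need, as long as the slack at its two ends covers the deficit. We next show that no code has a larger buffer.

## IV. Converse Bounds

### A. The Distribution of a Code

Consider a code with gap $\delta$ and frame error probability at most $\epsilon<1$. Put $e_0=-\ln(1-\epsilon)$. Let $\mathcal M$ be the set of correctly decoded message tuples. Their code words are distinct, and we let $Q$ be uniform on them. On this set $Y_J$ determines the messages in $J$. Together with (3), this gives

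$$
Q(Y_J=y)\le e^{e_0-r(J)},\qquad \ln|\mathcal M|\ge N(C-\delta)-e_0,\qquad \mathbb D(Q\|P^N)\le N\delta+e_0. \tag{9}
$$

We need a version of the known shaping bound [8], [9].

**Lemma 4.** *Let $P'$ be a product distribution in which at least $\ell$ factors equal a fixed positive, nonuniform distribution $P_0$. If $Q'$ gives every string probability at most $1/M$, then*

$$
\mathbb E_{Q'}[-\ln P']\ge\ln M+\tfrac12\ln\ell-O(1),
$$

*where the constant depends only on $P_0$.*

*Proof.* By the Berry-Esseen theorem and independence, $-\ln P'$ lies in any unit interval with $P'$-probability at most $c_0/\sqrt\ell$. Summing over intervals, at most $2c_0e^y/\sqrt\ell$ strings have $-\ln P'\le y$. Thus $Q'(-\ln P'\le y)\le e^{y-y_0}$ with $y_0=\ln(M\sqrt\ell/(2c_0))$. Integration shows that the mean is at least $y_0-1$. ∎

For $\sigma>0$, applying Lemma 4 to the whole frame and using (3) and (9) gives

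$$
N\delta\ge\tfrac12\ln N-O(1). \tag{10}
$$

### B. Arbitrary Time-Shifted Codes

**Theorem 2.** *Consider a deterministic BC with $\sigma>0$, an interior point $R\in\mathcal F$, and shifts $\alpha\ne0$. For every fixed $0\le\epsilon<1$,*

$$
\lim_{n\to\infty}n^2\Delta_\epsilon(n)=\frac{\pi^2\sigma^2}{2B^2}.
$$

*Proof.* Theorem 1 gives the upper bound. Suppose that codes achieve $\delta=c/n^2$ for a fixed $c>0$ and infinitely many $n$. By (10), their frame lengths satisfy $N/n^2\to\infty$.

Fix $D>B$ and a positive integer $T$. Omit $\Lambda n$ positions at each end of the frame, and cut the rest into $m$ consecutive *pieces* of length $Tn^2$ and a shorter remainder. Then $m\to\infty$, and (9) gives

$$
\mathbb D(Q\|P^N)\le(cT+o(1))\,m. \tag{11}
$$

Call a piece *bad* if $S_{bn}-S_{an}<-Dn$ for some integers $a\le b$ with $(an,bn]$ inside the piece.

*Few Pieces Are Bad:* Fix a small $\eta>0$, and let $\Xi$ count the atypical segments. Inequality (2) with $F=c_\eta n\Xi$ yields

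$$
c_\eta n\,\mathbb E_Q[\Xi]\le\mathbb D(Q\|P^N)+Ne^{-c_\eta n}=O(m).
$$

Hence the expected number of pieces within distance $\Lambda n$ of an atypical segment is $o(m)$.

For any $J$, at most $e^y$ values of $Y_J$ have self-information at most $y$. By (9),

$$
Q\big(\imath_J\le r(J)-e_0-\eta n\big)\le e^{-\eta n}.
$$

Apply this to the $O(n^2)$ sets $J_{a,b}$ of each piece. The expected number of pieces in which one of these events occurs is again $o(m)$.

Consider any other piece and one of its sets $J=J_{a,b}$. It has $O(n)$ blocks, and $\ln M_k\ge nR_k-c/(Kn)$. Therefore

$$
\imath_J\ge n\sum_{w\in J}R_{k(w)}-\eta n-O(1).
$$

At most $2K\Lambda$ nonempty segments of $J$ lie outside $(an,bn]$, and they are typical. Equation (6) and Lemma 1(b) now give

$$
S_{bn}-S_{an}\ge-Bn-(2K\Lambda+1)\eta n-O(1)\ge-Dn
$$

if $\eta$ is small enough and $n$ is large. Thus the number $\Theta$ of bad pieces satisfies $\mathbb E_Q[\Theta]=o(m)$.

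*Diffusion Limit:* Fix $\nu,u>0$ and apply (2) with $F=-\nu S_N/n-u\Theta$. By (3), $\mathbb E_Q[F]\ge-o(m)$. Under $P^N$ the pieces are independent. The $O(n^2)$ positions outside them add $O(1)$ to $\ln\mathbb E_{P^N}[e^F]$, by Hoeffding's lemma. Dividing by $m$ and using (11), we obtain

$$
cT\ge-\ln\mathbb E_P\Big[e^{-\nu S_{Tn^2}/n-u\mathbb 1(\text{bad})}\Big]-o(1), \tag{12}
$$

where the expectation is over one piece with i.i.d. symbols.

Interpolate the points $(a/n,\ S_{an}/n)$, $0\le a\le Tn$, linearly. By Donsker's theorem, this path converges in law to a Brownian motion $V_t$ on $[0,T]$ with variance $\sigma^2$ per unit time. Let $V_t^*=\max_{t'\le t}V_{t'}$. Not being bad corresponds to the closed set of paths

$$
\mathcal E=\{V_t^*-V_t\le D\text{ for all }t\le T\}.
$$

The exponentials in (12) have bounded second moments, again by Hoeffding's lemma. We may therefore let $n\to\infty$ by the portmanteau theorem and then let $u\to\infty$. This gives

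$$
cT\ge-\ln\mathbb E\big[e^{-\nu V_T}\mathbb 1(\mathcal E)\big]. \tag{13}
$$

*A Brownian Estimate:* Fix $0<\omega<\pi/D$ and put

$$
f(y)=\cos\big(\omega(y-D/2)\big),\qquad \nu=\omega\tan(\omega D/2).
$$

Then $f''=-\omega^2f$, $f'(0)=\nu f(0)$, and $f\ge f(0)>0$ on $[0,D]$. The maximum $V^*$ grows only when $V^*=V$, so Itô's formula shows that

$$
e^{\sigma^2\omega^2t/2-\nu V_t^*}\,f(V_t^*-V_t)
$$

is a bounded martingale on $[0,T]$. Stop it when $V^*-V$ first exceeds $D$. The stopped process is nonnegative, and hence

$$
\mathbb E\big[e^{-\nu V_T^*}\mathbb 1(\mathcal E)\big]\le e^{-\sigma^2\omega^2T/2}.
$$

On $\mathcal E$ we have $V_T\ge V_T^*-D$. Thus (13) implies $c\ge\sigma^2\omega^2/2-\nu D/T$. Let $T\to\infty$, then $\omega\uparrow\pi/D$, and finally $D\downarrow B$. ∎

### C. Synchronous, Sequential, and Unconstrained Codes

Suppose the shifts are distinct, and order the blocks by their starting times. Call an encoder *sequential* if the output string of each block depends only on the messages of that block and of earlier blocks. TSA encoding [3] fixes the blocks in this way. The next theorem shows that, under its assumptions, neither the shift nor the look-ahead can be dropped from Theorem 2. It also bounds the gap from below when $\sigma=0$.

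**Theorem 3.** *Consider a deterministic BC, an interior point $R\in\mathcal F$, and a fixed $0\le\epsilon<1$.*

*(a) If $\alpha=0$ and $\sigma>0$, then $\Delta_\epsilon(n)\ge\frac{\ln n}{2n}-O(1/n)$.*

*(b) If the $\alpha_k$ are distinct and some $Y_k$ is nonuniform on its support, then a sequential code with frame error probability at most $\epsilon$ has gap at least $\frac{\ln n}{4n}-O(1/n)$. This includes $\sigma=0$.*

*(c) If $q=\max_yP_{Y_k}(y)$ satisfies $R_k>-\ln q$ for some $k$, then $\Delta_0(n)\ge q^n/(8n)$ for large $n$.*

*Proof.* (a) By (9), the input on each of the $L$ common blocks takes any value with $Q$-probability at most $e^{e_0}/\prod_kM_k$. Apply Lemma 4 to each block, sum, and use (3). The result is

$$
NC\ge L\Big(\sum_k\ln M_k+\tfrac12\ln n-O(1)\Big). \tag{14}
$$

The claim follows from $N=Ln$.

(b) Draw the messages uniformly from $\mathcal M$ and condition on those preceding block $w$. Let $\pi_w$ be the fraction of their completions that lie in $\mathcal M$. The earlier outputs $Y_{<w}$ are now fixed, and $Y_w$ takes any value with probability at most $1/(M_{k(w)}\pi_w)$. Jensen's inequality gives $\mathbb E[-\ln\pi_w]\le\ln\mathbb E[1/\pi_w]\le e_0$. Since cross entropy is at least entropy,

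$$
\mathbb E_Q\big[-\ln P^N(Y_w\mid Y_{<w})\big]\ge\ln M_{k(w)}-e_0.
$$

The law $P^N(\cdot\mid Y_{<w})$ is a product. At least $\beta n$ of its factors equal $P_{Y_{k(w)}}$, because no earlier block covers the last segment of $w$. For the $L$ blocks of a nonuniform receiver, Lemma 4 therefore improves the bound by $\frac12\ln n-O(1)$. The chain rule and (3) give (14) again. Now use $N\le2Ln$.

(c) A code with $\delta<q^n/(8n)$ has $1/M_k\le q^n/e$ for large $n$. In each block of receiver $k$, a string of $P^N$-probability $q^n$ thus has $Q$-probability at most $q^n/e$. Write the divergence of this output block as $\sum_yP(y)\chi(Q(y)/P(y))$, where $\chi(t)=t\ln t-t+1\ge0$. That one string contributes at least $(1-2/e)q^n>q^n/4$. Divergence from a product law is superadditive, so (9) gives $N\delta\ge Lq^n/4$. This contradicts $N\le2Ln$. ∎

## V. Two Receivers

### A. The Best Shift

Let $K=2$ and $I=\mathbb I(Y_1;Y_2)>0$. The interior points of $\mathcal F$ are

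$$
R_1=\mathbb H(Y_1)-\theta I,\qquad R_2=\mathbb H(Y_2)-(1-\theta)I,\qquad 0<\theta<1.
$$

**Corollary 1.** *For the shifts $(0,a)$ with $0<a<1$,*

$$
B=I\cdot\min\{\theta,\ 1-\theta,\ a,\ 1-a\}.
$$

*Hence, if $\sigma>0$, the constant in (1) is smallest exactly when $a$ lies between $\theta$ and $1-\theta$, endpoints included.*

*Proof.* We have $h(\tau)=\theta I(\tau_1-\tau_2)^++(1-\theta)I(\tau_2-\tau_1)^+$. Therefore

$$
d(\alpha)=I\min\{(1-\theta)a,\ \theta(1-a)\},\qquad d(-\alpha)=I\min\{\theta a,\ (1-\theta)(1-a)\}.
$$

The four possible sums are $I$ times $a$, $1-\theta$, $\theta$, and $1-a$. ∎

TSA encoding uses $a=\theta$ because this value yields the desired rates [3]. With look-ahead, every shift yields these rates, yet $a=\theta$ remains optimal to leading order in the gap.

### B. Examples for the Blackwell Channel

The Blackwell channel has three inputs with output pairs $(0,0)$, $(0,1)$, and $(1,0)$.

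Suppose first that at most half of the symbols may differ from $(0,0)$. Then $P=(\frac12,\frac14,\frac14)$, $\sigma=0.5$ bits, and $I\approx0.1226$ bits. For equal rates and a half-block shift, the optimal gap is asymptotic to about $474/n^2$ bits per channel use (bpcu). At $n=2048$ this leading term is $1.1\cdot10^{-4}$ bpcu, while that of the synchronous lower bound is $2.7\cdot10^{-3}$ bpcu. These two figures are asymptotic terms rather than finite-length guarantees.

Without a cost constraint, $P$ is uniform and each $R_k$ exceeds $\frac23$ bits, which is more than $\log_2\frac32$. Theorems 1 and 3 show that the optimal zero-error gap is $e^{-\Theta(n)}$ for every interior rate pair and every shift $0<a<1$. Sequential encoders have gap $\Omega((\ln n)/n)$.

Lemma 2 also gives a finite-length guarantee for the parameters simulated in [3]: $n=2048$, $a=\frac12$, and equal rates. Take $Q=P^N$ and $M_1=M_2=3^{n/2}$. Each $J$ splits into maximal chains of overlapping blocks, and these chains occupy disjoint segments. A chain of $j$ blocks has $j-1$ full segments and two partial ones. Two independent copies of one output agree with probability $5/9$, so the chain contributes the factor

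$$
3^{jn/2}\cdot3^{-(j-1)n/2}\cdot(5/9)^n=\big(5\sqrt3/9\big)^n<2^{-113.6}.
$$

There are $L(2L+1)$ possible chains. For $L=2^{33}$ we obtain

$$
\kappa\le(1+2^{-113.6})^{L(2L+1)}-1<2^{-46},\qquad \rho=Ln\ln3<2^{45}.
$$

Thus a zero-error code exists whose blocks carry exactly the sum capacity. Its only loss is the extra half block per frame, which is below $10^{-10}$ bpcu.

## VI. Conclusions

For deterministic BCs with an active cost constraint, we determined the leading term of the gap to capacity of time-shifted codes at interior points of the sum-rate face. The gap has order $1/n^2$, compared with at least order $(\ln n)/n$ for synchronous codes. The leading constant depends on the shifts only through the lattice distance (4). Without a cost constraint the gap is exponentially small, although in that case we have not proved that synchronous codes do worse.

The construction uses long frames, unstructured bins, and decoders that change from block to block. It remains open how much of the gain survives with a few blocks of look-ahead or with efficiently encodable codes.
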